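# THE EXACT MODE OF CONVERGENCE OF THE BUTNARIU–RESMERITA METHOD IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu and Resmerita proposed a Bregman type method for equations $Ax=0$ in which $A$ is inverse strongly-monotone relative to a convex function $f$. We determine when its weak convergence improves to convergence in norm or in measure for $X=L^p[0,1]$ and $f=\frac1r\|\cdot\|^r$, where $1<p,r<\infty$. We assume that the monotonicity condition holds on all of $X$, that $A$ has exactly one zero $z$ in $X$, that $z$ is feasible, and that the step is smaller than the monotonicity constant. Norm convergence then holds for all such equations if and only if $z\neq0$ and $r\neq p$. If $r=p\neq2$, the iterates converge in measure on $\{z\ne0\}$. If $z=0$ or $r=p=2$, even convergence in measure can fail.

2020 Mathematics Subject Classification: 46E30, 47H09, 47J25.

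Keywords: Bregman distance, inverse strongly-monotone operator, norm convergence, convergence in measure, rearrangement, ultrapower.

## 1 Introduction

Let $X=L^p(\mu)$ be a real Lebesgue space and let $f=\frac1r\|\cdot\|^r$, where $1<p,r<\infty$. The *Bregman distance* of $f$ is
$$D_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle .$$
We call $T:X\to X$ *$D_f$-nonexpansive* if $D_f(Tx,Ty)\le D_f(x,y)$ for all $x,y\in X$. Following Butnariu and Resmerita [2], an operator $A:X\to X^*$ is *inverse strongly-monotone relative to $f$ on $X$*, with constant $\beta>0$, if
$$A^f_\beta x=f^{*\prime}(f'(x)-\beta Ax)$$
defines a $D_f$-nonexpansive operator. To find a zero of $A$ in a closed convex set $\Omega$, they use the procedure
$$y^0\in\Omega,\qquad y^{k+1}=\Pi^f_\Omega(A^f_\alpha y^k),\tag{1}$$
where $\Pi_\Omega^f(y)$ minimizes $D_f(\cdot,y)$ on $\Omega$.

Theorem 5.8 of [2] asserts weak convergence when the solution is unique. It is stated with $\alpha=\beta$, and this needs an adjustment: $A=2f'/\beta$ and $\Omega=X$ give $y^k=(-1)^ky^0$. We therefore take $0<\alpha<\beta$, and then a standard argument gives weak convergence (Lemma 4.1).

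Our aim is to find out how far this conclusion can be strengthened. In Hilbert space with $r=2$, an example of Genel and Lindenstrauss [5] rules out norm convergence. Iterations of Bregman nonexpansive operators have since been studied extensively (see [8], [9], [12], [13]). The results we know obtain norm convergence by adding compactness or regularity hypotheses, or by changing the algorithm. One might thus expect the Hilbert space to be the most favorable case. The opposite is true. If $z\in\Omega$ is the only zero of $A$ in $X=L^p[0,1]$, the situation is as follows.

| Case | Convergence that always holds | Convergence that can fail |
|---|---|---|
| $z\ne0$, $r\ne p$ | in norm | none |
| $z\neq0$, $r=p\ne2$ | weak, and in measure on $\{z\ne0\}$ | in norm; also in measure on $\{z=0\}$, if this set is not null |
| $z=0$, or $r=p=2$ | weak | in measure |

The first line includes the customary choice $f=\frac12\|\cdot\|^2$ in every $L^p$ with $p\ne2$.

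The new results are the following. Theorem 2.4 proves the positive statements for every bounded sequence of approximate solutions, however it is produced. Corollary 2.5 turns this into a lower bound for $\|Ax\|$. It shows that, for $r\neq p$, the hypothesis of [2, Theorem 5.8] on $X$ excludes the Landweber operator of every solvable ill-posed linear equation with nonzero data. Theorems 3.4 and 3.5 give the counterexamples. They develop an idea of Krengel and Lin [7], whose speed limit operators transport mass ever more slowly and defeat the strong ergodic theorem. Theorem 4.2 is the resulting classification.

## 2 A Lower Bound for the Residual

**2.1** In this section $\mu$ is an arbitrary measure. Let $q$ and $r'$ be the exponents conjugate to $p$ and $r$, and put $Js=|s|^{p-1}\operatorname{sign}s$. Then $f'(x)=\|x\|^{r-p}Jx$ for $x\ne0$, and $f^*=\frac1{r'}\|\cdot\|_q^{r'}$.

We use several standard facts. The maps $f'$ and $f^{*\prime}$ are mutually inverse, strictly monotone and uniformly continuous on bounded sets. Suppose that one of the sequences $\{x^k\}$, $\{y^k\}$ is bounded. If $D_f(x^k,y^k)$ is bounded, then so is the other sequence. If $D_f(x^k,y^k)\to0$, then $\|x^k-y^k\|\to0$; this is *sequential consistency* [2, Theorem 2.10 and Proposition 3.1].

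Finally, $D_f(x,y)=D_{f^*}(f'(y),f'(x))$. Hence, if $T$ is $D_f$-nonexpansive, then
$$T^\sharp=f'\circ T\circ f^{*\prime}$$
is $D_{f^*}$-nonexpansive on $L^q(\mu)$, and $\operatorname{Fix}T^\sharp=f'(\operatorname{Fix}T)$.

**2.2** Since nonexpansivity controls both arguments of $D_f$, the fixed point set is convex in two ways. The first assertion below is known (cf. [8], [13]).

**Lemma.** *If $T$ is $D_f$-nonexpansive, then $Z=\operatorname{Fix}T$ and $f'(Z)$ are closed and convex. If $Z$ is a nonempty affine set, then so is $f'(Z)$.*

**Proof:** Sequential consistency makes $T$ continuous, so $Z$ is closed. For $x=t_0x_0+t_1x_1$, with $t_i\geq0$ and $t_0+t_1=1$, and for any $y$, one has
$$\sum_i t_iD_f(x_i,y)=\sum_i t_iD_f(x_i,x)+D_f(x,y).\tag{2}$$
If $x_0,x_1\in Z$, the choice $y=Tx$ gives $D_f(x,Tx)\le0$, so $x\in Z$. The same reasoning applies to $T^\sharp$.

Let $Z$ be a translate of a subspace $N$. For each $\eta\in N^*$ there is exactly one $x\in Z$ with $f'(x)|_N=\eta$, namely the minimizer on $Z$ of $f$ minus an extension of $\eta$. Thus restriction to $N$ maps the convex set $f'(Z)$ bijectively onto $N^*$. Its inverse preserves convex combinations, so it is an affine map and has an affine range. $\square$

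**2.3** The next result is the geometric core of the argument.

**Proposition.** *Let $p\ge2$ and $(p,r)\neq(2,2)$. Suppose that $F\subseteq X$ and $f'(F)$ are convex, that $z\in F\setminus\{0\}$, and that*
$$\langle f'(x),z\rangle=\|z\|^r,\qquad\forall x\in F.\tag{3}$$
*If $x\in F$ and $x\ne z$, then $r=p$ and $z(x-z)=0$ a.e.*

**Proof:** By scaling we may assume $\|z\|=1$. Let $x\in F$, $h=x-z\ne0$ and $\psi(t)=\|z+th\|^r$. For $t\in[0,1]$, (3) gives
$$t\psi'(t)=r\langle f'(z+th),th\rangle=r(\psi(t)-1).$$
Consequently,
$$\|z+th\|^r=1+Ct^r,\qquad 0\le t\le1.\tag{4}$$
In particular $\psi'(0)=0$, and $C>0$ by strict convexity.

Put $B(u,v)=(p-1)\int|z|^{p-2}uv\,d\mu$, with weight $1$ if $p=2$. Since $p\ge2$, the function $t\mapsto\|z+th\|^p$ is twice continuously differentiable, and
$$\psi(t)=1+\tfrac r2B(h,h)t^2+o(t^2).\tag{5}$$
Comparing (4) and (5) excludes $r<2$. If $r>2$, then $B(h,h)=0$, which forces $p>2$ and $zh=0$ a.e. Then $\psi(t)=(1+t^p\|h\|^p)^{r/p}$, and (4) gives $r=p$.

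It remains to exclude $r=2<p$. Here (4) alone does not suffice, since independent centered Gaussian variables satisfy it. By (4) and (5), applied to every element of $F$,
$$\|u\|^2=1+B(u-z,u-z),\qquad\forall u\in F.$$
Differentiating along the segments from $u$ to $v$ and from $u$ to $w$, and subtracting, one gets
$$\langle f'(u),v-w\rangle=B(u-z,v-w),\qquad\forall u,v,w\in F.\tag{6}$$

Let $x_t=z+th$ for $t\in[0,1]$. Since $f'(F)$ is convex, there is $u_t\in F$ with $f'(u_t)=(1-t)f'(z)+tf'(x)$. By (6), both $f'(u_t)$ and $f'(x_t)$ take the value $tB(h,u_t-x_t)$ at $u_t-x_t$. Strict monotonicity gives $u_t=x_t$, that is,
$$(1+Ct^2)^{1-p/2}J(z+th)=(1-t)Jz+tf'(x).$$

Choose a point of the measure space at which $z\ne0$ and this equality holds for all rational $t\in[0,1]$. Dividing by the value of $Jz$ and using continuity, we find real numbers $a,b$ such that
$$(1+at)^{p-1}=(1+bt)(1+Ct^2)^{p/2-1}$$
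for all small $t\ge0$. Logarithmic differentiation gives the identity of rational functions
$$\frac{(p-1)a}{1+at}-\frac b{1+bt}=\frac{(p-2)Ct}{1+Ct^2}.$$
The right-hand side has nonreal poles and the left-hand side has none, a contradiction. $\square$

**2.4** We apply this to the fixed points of an ultrapower of $T$, a device familiar from metric fixed point theory [10]. We need the fact that an ultrapower of $L^p(\mu)$ is isometrically lattice isomorphic to some $L^p(\nu)$ (see [6]).

**Theorem.** *Let $T:X\to X$ be $D_f$-nonexpansive. Suppose that $\operatorname{Fix}T$ is a nonempty affine set, for instance a singleton, whose element $z$ of least norm is not $0$. Let $\{x^k\}$ be bounded, with $\|Tx^k-x^k\|\to0$.*

(i) *If $r\ne p$, then $\|x^k-z\|\to0$. In particular, $\operatorname{Fix}T=\{z\}$.*

(ii) *If $r=p\ne2$ and $\mu$ is finite, then $x^k\to z$ in measure on $\{z\ne0\}$.*

**Proof:** By Lemma 2.2, the set $f'(\operatorname{Fix}T)$ is affine. Since $\|f'(u)\|=\|u\|^{r-1}$, its element of least norm is $f'(z)$. The optimality condition for $f^*$ at this element reads
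$$\langle f'(u)-f'(z),z\rangle=0,\qquad\forall u\in\operatorname{Fix}T.\tag{7}$$
The hypotheses pass to $T^\sharp$, $f'(z)$ and $\{f'(x^k)\}$, with exponents $(q,r')$. The conclusions pass back, because $f^{*\prime}$ is continuous and, when $r=p$, acts pointwise. So we may assume $p\ge2$.

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and embed $X$ in $X_{\mathcal U}$ by constant sequences. We keep the letter $f$ for $\frac1r\|\cdot\|^r$ on $X_{\mathcal U}$. The functional $[v^k]\mapsto\lim_{\mathcal U}\langle f'(u^k),v^k\rangle$ is a subgradient of $f$ at $[u^k]$, so it equals $f'([u^k])$. Hence
$$D_f([u^k],[v^k])=\lim_{\mathcal U}D_f(u^k,v^k).$$
The operator $T$ is bounded on bounded sets, since $D_f(Tu,z)\le D_f(u,z)$. As $D_f$ vanishes only on the diagonal, $T_{\mathcal U}[u^k]=[Tu^k]$ is a well defined $D_f$-nonexpansive operator. By Lemma 2.2, both $F=\operatorname{Fix}T_{\mathcal U}$ and $f'(F)$ are convex.

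We verify (3). Given $x\in F$, choose $u\in X$ such that $f'(u)$ and $f'(x)$ agree on $X$. Then
$$D_f(y,x)=D_f(y,u)+D_f(u,x),\qquad\forall y\in X.$$
Take $y=Tu$. Since $D_f(Tu,x)\le D_f(u,x)$, we get $Tu=u$. (This is a dual form of the argument in [2, Lemma 5.7].) By (7),
$$\langle f'(x),z\rangle=\langle f'(u),z\rangle=\|z\|^r.$$

Now apply Proposition 2.3 to $[x^k]\in F$. It gives $\lim_{\mathcal U}\|x^k-z\|=0$ in case (i), and $\lim_{\mathcal U}\|\,|x^k-z|\wedge|z|\,\|=0$ in case (ii). Since $\mathcal U$ is arbitrary, these are ordinary limits, and both assertions follow. $\square$

**2.5** Let $L$ be a bounded linear operator from $X$ to a smooth Banach space with a duality mapping $H$, and let $b\in L(X)\setminus\{0\}$. The *Landweber operator* of the equation $Lx=b$ is $x\mapsto L^*H(Lx-b)$.

**Corollary.** *Let $A$ be inverse strongly-monotone relative to $f$ on $X$.*

(i) *If $r\neq p$ and the zeros of $A$ form a nonempty affine set not containing $0$, then $A$ has only one zero $z$, and*
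$$\inf\{\|Ax\|:\delta\le\|x-z\|\le\rho\}>0\qquad\text{whenever }0<\delta\le\rho<\infty.$$

(ii) *Suppose that $A$ is a Landweber operator as above. If $r\ne p$, then $L$ is injective with closed range. If $X=L^p[0,1]$ and $(p,r)\ne(2,2)$, then $L$ is not compact.*

**Proof:** The zeros of $A$ are the fixed points of $T=A^f_\beta$. For bounded sequences, $Ax^k\to0$ implies $Tx^k-x^k\to0$. So Theorem 2.4 gives (i).

The zeros of a Landweber operator are the solutions of $Lx=b$. Let $z$ be the solution of least norm. Then $A(z+h^k)\to0$ whenever $Lh^k\to0$. For $r\ne p$, (i) therefore shows that $L$ is bounded below. If $r=p\ne2$ and $L$ is compact, taking the Rademacher functions as $h^k$ contradicts Theorem 2.4(ii). $\square$

## 3 Slowly Moving Rearrangements

**3.1** Let $(S,\mu)$ be $\sigma$-finite. Let $E\mapsto E^\diamond$ be a map on the sets of finite measure, modulo null sets, which preserves measure and inclusion.

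If $\mu$ is finite, we consider all real measurable functions and all levels $a\in\mathbb R$. Otherwise we consider only levels $a>0$, and nonnegative functions whose level sets $\{x>a\}$ have finite measure. The associated *rearrangement* $R$ is defined by
$$\{Rx>a\}=\{x>a\}^\diamond .$$
Such a function exists: take the supremum of the rational levels $a$ for which the given point lies in $\{x>a\}^\diamond$, with $\sup\emptyset=0$. The following properties are classical (see, e.g., [1]).

**Lemma.** (i) *The functions $Rx$ and $x$ are equimeasurable, and $R(\varphi\circ x)=\varphi\circ Rx$ for each increasing homeomorphism $\varphi$ of $\mathbb R$ with $\varphi(0)=0$.*

(ii) *One has $\|Rx-Ry\|_1\le\|x-y\|_1$.*

(iii) *On the part of $L^p$ where it is defined, $R$ commutes with $f'$ and is $D_f$-nonexpansive.*

**Proof:** Statement (i) follows from the definition, and it implies $Rf'=f'R$. We have
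$$\mu(E^\diamond\cap F^\diamond)\ge\mu((E\cap F)^\diamond)=\mu(E\cap F).$$
Hence $\mu(E^\diamond\triangle F^\diamond)\le\mu(E\triangle F)$, and integration over the levels gives (ii).

For $x\in L^p$ and $\xi\in L^q$ in the domain of $R$, the layer cake formula (Hoeffding's covariance identity in the signed case) gives
$$\langle R\xi,Rx\rangle-\langle\xi,x\rangle=\iint\big[\mu(\{x>a\}^\diamond\cap\{\xi>b\}^\diamond)-\mu(\{x>a\}\cap\{\xi>b\})\big]\,da\,db\ge0.$$
Take $\xi=f'(y)$. Since $D_f(x,y)=\frac1r\|x\|^r+\frac1{r'}\|y\|^r-\langle f'(y),x\rangle$ and $R$ preserves norms, (iii) follows. $\square$

**3.2** Our set maps come from Daganzo's cell transmission model of road traffic [4]. Let $\theta$ be an invertible measure preserving transformation of a $\sigma$-finite space $Y$, and let $\kappa:Y\to[0,\frac12]$ be measurable. For integrable $m:Y\to[0,1]$ put
$$\Phi m(\omega)=\min\{m(\omega),\,1-m(\theta\omega),\,\kappa(\omega)\},\qquad Gm=m-\Phi m+(\Phi m)\circ\theta^{-1}.$$
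Thus the cell $\omega$ passes the mass $\Phi m(\omega)$ to the cell $\theta\omega$.

Let $S=Y\times(0,1)$ carry the product measure $\mu$. For $E\subseteq S$ of finite measure, let $m_E(\omega)$ be the measure of the section of $E$ at $\omega$, and define
$$E^\diamond=\{(\omega,t):t<Gm_E(\omega)\}.\tag{8}$$

**Lemma.** *The map (8) preserves measure and inclusion. The iterates $E_k$ of $E$ under it satisfy*
$$\mu(E_{k+1}\triangle E_k)\le2\int_Y\Phi(G^km_E),\qquad k\ge1.\tag{9}$$

**Proof:** Clearly $G$ preserves integrals. If $a,b,c$ are the values of $m$ at $\theta^{-1}\omega,\omega,\theta\omega$, then
$$Gm(\omega)=b-\min\{b,1-c,\kappa(\omega)\}+\min\{a,1-b,\kappa(\theta^{-1}\omega)\}.$$
This is nondecreasing in $a$ and $c$. It is also nondecreasing in $b$, because the second minimum does not depend on $b\in[0,\frac12]$ and the first does not depend on $b\in[\frac12,1]$. Its values at $(0,0,0)$ and $(1,1,1)$ are $0$ and $1$, so $0\le Gm\le1$. This proves the first assertion. The second follows from $E_k=\{t<G^km_E(\omega)\}$. $\square$

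**3.3** For $\lambda\in(0,1)$, call $\{y^k\}$ a *$\lambda$-orbit* of $T$ if
$$f'(y^{k+1})=(1-\lambda)f'(y^k)+\lambda f'(Ty^k).$$
Writing $V_\lambda=(1-\lambda)I+\lambda V$, this means that $f'(y^k)=(T^\sharp)_\lambda^kf'(y^0)$. The next lemma shows that averaging hardly changes a slow trajectory. Inequality (10) in its proof is a discrete form of a known estimate of Chernoff [3] and of Miyadera and Oharu [11].

**Lemma.** *Let $V$ be a nonexpansive self-map of a normed space. Suppose that*
$$\|Vw^k-w^{k+1}\|\le Ck^{-2},\qquad\|w^{k+1}-w^k\|\le Ck^{-3/4},\qquad k\ge1.$$
*For each $\lambda\in(0,1)$ and $\eta>0$ there are integers $K\geq1$ and $n_j\to\infty$ such that $\|V_\lambda^{n_j}w^K-w^{2^jK}\|\le\eta$ for all $j$.*

**Proof:** For every $w$ and all integers $n,l\ge0$,
$$\|V_\lambda^nw-V^lw\|^2\le\big[(\lambda n-l)^2+\lambda(1-\lambda)n\big]\|Vw-w\|^2.\tag{10}$$
This is clear when $n=0$ or $l=0$. The left-hand side $e_{n,l}$ satisfies $e_{n,l}\le(1-\lambda)e_{n-1,l}+\lambda e_{n-1,l-1}$, and the right-hand side satisfies this relation with equality. So (10) follows by induction.

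Take $w=w^k$, $l=k$ and $n=\lceil k/\lambda\rceil$. The bracket is at most $k+2\le4k$. Moreover, $\|Vw^k-w^k\|\le2Ck^{-3/4}$ and $\|V^kw^k-w^{2k}\|\le C/k$. Therefore
$$\|V_\lambda^nw^k-w^{2k}\|\le5Ck^{-1/4}.$$
Apply this for $k=K,2K,4K,\dots$ Since $V_\lambda$ is nonexpansive, the total error is at most $5CK^{-1/4}/(1-2^{-1/4})$, which is below $\eta$ for large $K$. $\square$

**3.4** In the first example the iterates keep oscillating.

**Theorem.** *Let $X=L^p[0,1]$, with any $p,r\in(1,\infty)$. There is a $D_f$-nonexpansive $T:X\to X$ with $\operatorname{Fix}T=\{0\}$ which has, for every $\lambda\in(0,1)$, a $\lambda$-orbit that does not tend to $0$ in measure.*

**Proof:** Let $Y=\mathbb R/\mathbb Z$ and $\theta\omega=\omega+\tau$, with $\tau$ irrational. Write $|\omega|$ for the distance to $\mathbb Z$. The numbers $\rho_n=\max_\omega\min_{0\le j\le n}|\omega+j\tau|$ tend to $0$. Put
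$$\kappa(\omega)=\tfrac12\inf\{n^{-3}:n=1\text{ or }|\omega+\tau/2|\le\rho_n\},$$
where $n$ runs over the positive integers. Then $\kappa>0$ a.e. and $\kappa(-\omega-\tau)=\kappa(\omega)$. Also, $\kappa\le\frac12n^{-3}$ at one of any $n+1$ consecutive points of an orbit of $\theta$. Let $R$ be the rearrangement given by (8).

*The motion is slow.* Fix $E\subseteq S$ and put $W=\sum_{j=1}^k\Phi(G^jm_E)$. Then $W\le k\kappa$ and
$$|W\circ\theta^{-1}-W|=|G^{k+1}m_E-Gm_E|\le1.$$
Hence $W\le n+\frac12kn^{-3}$ for every $n$, and $n=\lceil k^{1/4}\rceil$ gives $W\le3k^{1/4}$. The numbers $\mu(E_{j+1}\triangle E_j)$ are nonincreasing by Lemma 3.1(ii). So (9) yields
$$\mu(E_{k+1}\triangle E_k)\le6k^{-3/4}.\tag{11}$$

*Only constants are fixed.* If $E^\diamond=E$, then $m=m_E$ satisfies $Gm=m$. Thus $k\Phi m=W\le3k^{1/4}$ for all $k$, and $\Phi m=0$. For almost every $\omega$, therefore, $m(\omega)>0$ implies $m(\theta\omega)=1$. By ergodicity of $\theta$, either $m=0$ a.e. or $m=1$ a.e. All level sets of a fixed point of $R$ are thus trivial.

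*A symmetry removes the nonzero constants.* Let $\iota(\omega,t)=(-\omega,1-t)$ and $\tilde m(\omega)=1-m(-\omega)$. The symmetry of $\kappa$ gives $\Phi\tilde m(\omega)=\Phi m(-\omega-\tau)$, and hence $G\tilde m=\widetilde{Gm}$. So (8) commutes with $E\mapsto S\setminus\iota(E)$. Since
$$\{-x\circ\iota>a\}=S\setminus\iota(\{x>-a\})$$
modulo null sets for all but countably many $a$, we get $R(-x\circ\iota)=-(Rx)\circ\iota$.

Thus $R$ preserves $X_0=\{x\in L^p(S):x\circ\iota=-x\}$. Restriction to $\{t<\frac12\}$, with the measure $2\mu$, identifies $X_0$ with $L^p[0,1]$, and similarly for the dual space. Let $T=R|_{X_0}$. Then $\operatorname{Fix}T=\{0\}$. By Lemma 3.1, $T$ is $D_f$-nonexpansive and $T^\sharp$ is again given by $R$.

*The orbit.* Let $E=\{t<\frac12\}$ and $w^k=2\cdot1_{E_k}-1$. Then $w^k\in X_0$, $Rw^k=w^{k+1}$ and $|w^k|=1$. By (11), Lemma 3.3 applies to $R$ in $L^1$, and we take $\eta=\frac12$. The functions $\xi^n=R_\lambda^nw^K$ satisfy $|\xi^n|\le1$ and $\frac12\le\|\xi^{n_j}\|_q\le1$.

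Along the indices $n_j$, the $\lambda$-orbit
$$y^n=\|\xi^n\|_q^{r'-q}J^{-1}\xi^n$$
is therefore uniformly bounded, and its norms stay away from $0$. By the bounded convergence theorem it cannot tend to $0$ in measure. $\square$

**3.5** For $r=p\ne2$, Theorem 2.4 forbids oscillation around a unique solution that vanishes nowhere. The second example shows that mass can still concentrate on small sets.

**Theorem.** *Let $X=L^p[0,1]$, $r=p$, and let $z\in X$ be nonzero a.e. There is a $D_f$-nonexpansive $T:X\to X$ with $\operatorname{Fix}T=\{z\}$ which has, for every $\lambda\in(0,1)$, a $\lambda$-orbit that does not tend to $z$ in norm.*

**Proof:** It is enough to treat one strictly positive $v\in L^p(S)$, where $S=\mathbb Z\times(0,1)$. Indeed, the probability measures proportional to $|z|^pdt$ and $v^pd\mu$ are standard and nonatomic, so there is an isomorphism $\sigma:[0,1]\to S$ between them. The map $x\mapsto z\cdot((x/v)\circ\sigma)$ is a positive multiple of a surjective linear isometry, and it takes $v$ to $z$. Conjugation by it preserves $D_f$-nonexpansivity and $\lambda$-orbits.

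*A moving set.* Take $Y=\mathbb Z$, $\theta n=n+1$, $\kappa(n)=2^{-|n|-1}$ and $E=\{0\}\times(0,\frac12)$. The total mass is $\frac12$, so along this trajectory $\Phi m=\min\{m,\kappa\}$. The negative cells remain empty. Once all cells to the left of $n\ge0$ are empty, cell $n$ empties within $2^n$ steps. By induction it is empty at all times $k\ge2^{n+1}-1$. Together with (9), this gives, for $k\geq1$,
$$E_k\subseteq\{(n,t):2^{n+1}>k\},\qquad\mu(E_{k+1}\triangle E_k)\le4/k.\tag{12}$$

*The operator.* Let $\gamma=\min\{1,p-1\}$. For $v_n\in(0,1)$ define
$$g_n(s)=(s^\gamma-v_n^\gamma)^{1/\gamma}\ \text{ if }s\ge v_n,\qquad g_n(s)=0\ \text{ otherwise}.$$
This function is nondecreasing and 1-Lipschitz, since $g_n'(s)=(g_n(s)/s)^{1-\gamma}$ for $s>v_n$. The same holds for $\hat g_n=J\circ g_n\circ J^{-1}$, which has the same form with exponent $\gamma/(p-1)\le1$. Choose $v_n$ so small that
$$Jv_n\le4^{-|n|},\qquad\hat g_n(1)\ge1-4^{-|n|}.\tag{13}$$
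Let $v(n,t)=v_n$ and $\zeta=Jv$, so that $v\in L^p$ and $\zeta\in L^1\cap L^q$. Let $g$ and $\hat g$ act on functions by applying $g_n$ and $\hat g_n$ to their values in cell $n$. With $R$ given by (8), define
$$Tx=v\vee R(gx),\qquad\text{so that}\qquad T^\sharp\xi=\zeta\vee R(\hat g\xi).$$

Since $r=p$, we have $D_f(x,y)=\int d(x,y)\,d\mu$, where $d(a,b)=\int_b^a(Js-Jb)\,ds$. If $\varphi$ is nondecreasing and both $\varphi$ and $J\circ\varphi\circ J^{-1}$ are 1-Lipschitz, then
$$d(\varphi(a),\varphi(b))=\int_b^a\big(J\varphi(s)-J\varphi(b)\big)\varphi'(s)\,ds\le d(a,b).$$
This applies to $g_n$ and to $s\mapsto v_n\vee s$. With Lemma 3.1, it shows that $T$ is $D_f$-nonexpansive.

Clearly $Tv=v$. If $Tx=x$, then $u=gx$ satisfies $u=g(Ru)$. Since $g_n(s)<s$ for $s>0$ and $\|Ru\|=\|u\|$, this forces $u=0$. Hence $x=v$.

*The orbit.* The map $T^\sharp$ is nonexpansive on $L^1\cap L^q$ with the $L^1$ norm. Put $w^k=\zeta\vee1_{E_k}$. Then $\hat gw^k$ equals $\hat g_n(1)$ on the part of $E_k$ in cell $n$, and it vanishes off $E_k$. By (12) and (13),
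$$\|T^\sharp w^k-w^{k+1}\|_1\le\|\hat gw^k-1_{E_k}\|_1\le2k^{-2},\qquad\|w^{k+1}-w^k\|_1\le4/k.$$
Apply Lemma 3.3 with $\eta=\frac18$, and let $\xi^n=(T^\sharp)_\lambda^nw^K$. For $k=2^jK$ we obtain
$$\int_{E_k}(\xi^{n_j}-\zeta)\,d\mu\ge\tfrac12-\tfrac18-2k^{-2}.$$
As $\mu(E_k)=\frac12$, Hölder's inequality shows that $\xi^n\not\to\zeta$ in $L^q$. So the $\lambda$-orbit $J^{-1}\xi^n$ does not converge to $v$ in $L^p$. $\square$

## 4 Convergence of the Method

**4.1** We return to the procedure (1), under the following conditions.

**Assumption.** *The operator $A$ is inverse strongly-monotone relative to $f$ on $X$ with constant $\beta$, and $z$ is its only zero in $X$. The closed convex set $\Omega$ contains $z$, and $0<\alpha<\beta$.*

The next lemma is the usual Fejér argument for a relaxed iteration.

**Lemma.** *Under the Assumption, every sequence generated by (1) is bounded, satisfies $Ay^k\to0$ and $A^f_\beta y^k-y^k\to0$, and converges weakly to $z$.*

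**Proof:** Let $T=A^f_\beta$, $\lambda=\alpha/\beta$ and
$$\eta^k=f'(y^k)-\alpha Ay^k=(1-\lambda)f'(y^k)+\lambda f'(Ty^k).$$
By [2, Corollary 4.5], $D_f(z,\Pi^f_\Omega(y))\le D_f(z,y)$ for all $y$. Hence $D_f(z,y^{k+1})\le D_{f^*}(\eta^k,f'(z))$. Identity (2) for $f^*$ now gives
$$D_f(z,y^{k+1})+(1-\lambda)D_{f^*}(f'(y^k),\eta^k)\le(1-\lambda)D_f(z,y^k)+\lambda D_f(z,Ty^k)\le D_f(z,y^k).$$
So $\{y^k\}$ is bounded and $D_{f^*}(f'(y^k),\eta^k)\to0$. Sequential consistency of $f^*$ yields $Ay^k\to0$. It follows that $Ty^k-y^k\to0$ and $D_f(Ty^k,y^k)\to0$. By [2, Lemma 5.7], every weak accumulation point of such a sequence is a fixed point of $T$, and so equals $z$. $\square$

**4.2** We can now state the classification.

**Theorem.** *Let $X=L^p[0,1]$ and $f=\frac1r\|\cdot\|^r$, with $1<p,r<\infty$. Fix $z\in X$ and $0<\alpha<\beta$. Consider all sequences generated by (1), for all $A$ and $\Omega$ satisfying the Assumption.*

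(i) *They all converge to $z$ in norm if and only if $z\ne0$ and $r\ne p$.*

(ii) *If $r=p\ne2$, they all converge to $z$ in measure on $\{z\ne0\}$.*

(iii) *They all converge to $z$ in measure on $[0,1]$ if and only if either $z\ne0$ and $r\ne p$, or $r=p\ne2$ and $z$ is nonzero a.e.*

*In each case of failure there is a counterexample with $\Omega=X$.*

**Proof:** The positive assertions follow from Lemma 4.1 and Theorem 2.4.

For the others, let $T$ be $D_f$-nonexpansive with $\operatorname{Fix}T=\{z\}$, and put $A=(f'-f'\circ T)/\beta$. Then $A^f_\beta=T$, so the Assumption holds with $\Omega=X$. The sequences (1) are the $\lambda$-orbits of $T$, with $\lambda=\alpha/\beta$.

Let $T_0$ be the operator of Theorem 3.4. Convergence in measure fails for the following choices of $T$.

*Case 1: $z=0$.* Take $T=T_0$.

*Case 2: $r=p=2$.* Take $Tx=z+T_0(x-z)$.

*Case 3: $r=p$, $z\ne0$, and $M=\{z=0\}$ has positive measure.* Write $X=L^p(M)\oplus_pL^p([0,1]\setminus M)$. The function $f$, its Bregman distance and its derivative all split along this decomposition. Transfer $T_0$ to $L^p(M)$ by an isomorphism of the normalized measures, and take $T(x_1,x_2)=(T_0x_1,z)$.

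This proves (iii). For (i), the only case left is $r=p$ with $z$ nonzero a.e., and Theorem 3.5 covers it. $\square$

**4.3** Theorem 5.8(ii) of [2] asks only for uniqueness of the solution in $\Omega$. Under that hypothesis, with its step $\alpha=\beta$, no pair $(p,r)$ guarantees convergence in measure, even if the solution is nonzero and $Ay^k\to0$.

To see this, let $R$ and $w^k$ be as in the proof of Theorem 3.4, with $R$ now acting on all of $L^p(S)$. Take $A=(f'-f'\circ R)/\beta$ and $\Omega=\{x:\int x\,d\mu=2\}$. The zeros of $A$ are the constants, so $2$ is the only zero in $\Omega$. The sequence $y^k=2+w^k$ is generated by (1), and $Ay^k\to0$ by (11). Nevertheless, $|y^k-2|=1$ a.e. for every $k$.
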